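# Linearity-Inducing Priors for Repeated Poisson Observations Under $L^1$ Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barnes, Dytso and Poor found priors under which the conditional median of a Poisson parameter is an affine function of one observation. We ask whether a single prior can have this property for several sample sizes, as the gamma prior does for the conditional mean. We show that one nondegenerate prior can serve a given set of sample sizes if and only if the set is finite. We also determine, up to a logarithm, how strong the prior must be: the least weight $\alpha+B$ for which the median can obey the conjugate rule $(y+B)/(n+\alpha)$ for all $n\le N$ has order between $N/\log N$ and $N$. Finally, we characterize gamma priors by approximate linearity of the median along infinitely many sample sizes.

## I. Introduction

Let $X\ge0$ have a prior $P_X$ that is not concentrated at zero. Given $X=x$, let $Y_1,Y_2,\dots$ be independent Poisson variables with mean $x$. The sum $S_n=Y_1+\dots+Y_n$ is sufficient, and
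$$dP_{X|S_n=y}(x)\propto x^ye^{-nx}\,dP_X(x),\qquad y\in\mathbb N_0. \tag{1}$$
The optimal estimators under $L^1$ loss are the medians of (1). When the median is not unique, our impossibility results allow any choice.

Under $L^2$ loss, the gamma prior with shape $\theta$ and rate $\alpha$ gives $\mathbb E[X|S_n=y]=(y+\theta)/(n+\alpha)$ for every $n$. Conversely, a nonconstant affine conditional mean for one observation forces a gamma prior [2], [3]. Linearity for one observation therefore implies linearity for all sample sizes. The same holds under $L^1$ loss in Gaussian noise, where only Gaussian priors have linear conditional medians [4]; see [5] for a stability version.

Under $L^1$ loss in Poisson noise, the gamma prior gives
$$\mathsf{med}(X|S_n=y)=\frac{\mathsf m(y+\theta)}{n+\alpha}, \tag{2}$$
where $\mathsf m(\theta)$ is the median of the gamma distribution with shape $\theta$ and unit rate. This function was studied in [6]–[8]. We use two facts from [8, Thm. 1.1 and Prop. 2.1]:
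$$\mathsf m\text{ is strictly convex},\qquad \lim_{\theta\to\infty}\big(\theta-\mathsf m(\theta)\big)=\tfrac13. \tag{3}$$
Thus (2) is asymptotically affine but never affine.

Barnes, Dytso and Poor [1] obtained exact linearity from other priors. For $0<a<1/e$ and $b>0$, they constructed a prior on $b+a\mathbb N_0$ with $\mathsf{med}(X|Y_1=y)=ay+b$. They suggested regarding such priors as $L^1$-conjugate, with the caveat that the family need not be closed under conditioning.

This raises the question of how long linearity can survive as more data arrive. In particular, can one prior satisfy the conjugate updating rule
$$\mathsf{med}(X|S_n=y)=\frac{y+B}{n+\alpha},\qquad y\in\mathbb N_0,\quad 1\le n\le N\,? \tag{4}$$
We know of no earlier result on this question, even for $N=2$.

### A. Paper Outline and Contribution

We construct priors satisfying (4) for every $N$. We then show that no nondegenerate prior has affine medians for infinitely many sample sizes, even if the coefficients may depend arbitrarily on $n$. Lastly, we show that the weight $\alpha+B$ in our construction is optimal up to a logarithmic factor.

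Section II states the results, and Section III proves them. Section IV gives examples.

## II. Main Results

We begin with existence. The priors are small multiplicative perturbations of a gamma density.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $N\ge1$, $\alpha\ge N$ and $L\ge C_0N$ be integers, and put $B=L+\frac1{2N}$. Then there is a prior with density*
$$f_X(x)\propto x^{B-2/3}e^{-\alpha x}\big(1+u(x)\big),\qquad |u|\le\frac{C_0N}{2B}\le\frac12,$$
*whose median is $B/\alpha$ and whose conditional medians are unique and satisfy (4).*

For infinitely many sample sizes, even approximate linearity determines the form of the prior.

**Theorem 2.** *The following are equivalent.*

1. *There is a sequence $\varepsilon(y)\to0$ such that, for infinitely many $n$, there are $a_n>0$, $b_n\in\mathbb R$ and medians $m_n(y)$ of (1) with*
$$|m_n(y)-a_ny-b_n|\le a_n\varepsilon(y),\qquad y\in\mathbb N_0. \tag{5}$$
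2. *The restriction of $P_X$ to $(0,\infty)$ is a multiple of a gamma distribution.*

Together, the two theorems answer our question.

**Corollary 1.** *Let $T\subseteq\mathbb N$. There is a prior, other than a point mass, with an affine conditional median for every $n\in T$ if and only if $T$ is finite.*

*In particular, if a family of priors is closed under conditioning and each member has an affine conditional median for one observation, then the family contains only point masses.*

*Proof.* Theorem 1 covers finite $T$. Suppose that $T$ is infinite and that $P_X$ has affine medians for all $n\in T$.

If the support is unbounded, the medians tend to infinity with $y$, so the slopes are positive. Theorem 2 applies with $\varepsilon=0$, and the medians for $y\ge1$ are given by (2). This contradicts strict convexity in (3).

If the support has a largest point $A$, the medians tend to $A$ as $y\to\infty$. Each affine median is then the constant $A$. Taking $y=0$, the distribution proportional to $e^{-nx}dP_X$ gives mass at least $\frac12$ to $\{A\}$ for arbitrarily large $n$. Hence $P_X=\delta_A$.

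For the last statement, note that (1) is obtained by conditioning on $n-1$ zeros and then on the observation $y$. ∎

Theorem 1 achieves (4) with $\alpha+B=O(N)$. Our last result shows that order $N/\log N$ is necessary.

**Theorem 3.** *There is an absolute constant $C_1$ such that, if some prior satisfies (4) with real $\alpha,B\ge0$, then*
$$N\le C_1W\log W,\qquad W=2+\alpha+B.$$

## III. Proofs

The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

### A. Equivalent Mean-Value Condition

As in the Gaussian analysis of [4], we write the median condition as a convolution identity. An integration by parts then turns it into a mean-value property. For $k>0$, put
$$I(s)=e^s-1-s,\qquad g_k=e^{-kI},\qquad q_k=\tfrac12|g_k'|.$$
Since $g_k$ rises from $0$ to $1$ and falls back to $0$, the function $q_k$ is a probability density. Let $V_k$ have this density, and define
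$$Q_kF(\xi)=\mathbb E[F(\xi+V_k)].$$

Given $\alpha,B\ge0$, let $\mu$ be the image under $x\mapsto\log x$ of the measure $x^{-B}e^{\alpha x}dP_X(x)$ on $(0,\infty)$. Let $F$ be a right-continuous function with $dF=\mu$.

**Lemma 1.** *Let $k=y+B>0$, $\beta=n+\alpha>0$ and $\xi=\log(k/\beta)$. Suppose that $y\ge1$ or $P_X(\{0\})=0$. Then $k/\beta$ is a median of (1) if and only if*
$$F(\xi-)\le Q_kF(\xi)\le F(\xi). \tag{6}$$

*Proof.* The conditional law of $\log X$ is proportional to $g_k(s-\xi)\,d\mu(s)$. We have $\mathbb P[V_k\ge s]=\frac12g_k(s)$ for $s\ge0$ and $\mathbb P[V_k<s]=\frac12g_k(s)$ for $s\le0$. Fubini's theorem gives
$$Q_kF(\xi)-F(\xi)=\frac12\int\operatorname{sgn}(s-\xi)\,g_k(s-\xi)\,d\mu(s), \tag{7}$$
where $\operatorname{sgn}(0)=-1$. The same formula with $\operatorname{sgn}(0)=1$ gives $Q_kF(\xi)-F(\xi-)$. So (6) consists of the two inequalities that define a median. ∎

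Identity (7) holds for all real $k>0$ and $\xi$ for which its integral converges absolutely.

We next collect estimates for the kernel. The substitution in the proof is the standard one for the incomplete gamma function [9], and the special role of the cube root goes back to [10]. Put
$$A_1(p)=p^2-\frac p3,\qquad A_2(p)=\frac{p^2(p-1)^2}{3}-\frac{4p}{135},$$
so that
$$A_1(\tfrac13)=0,\qquad A_2(\tfrac13)=\tfrac8{1215}\ne0. \tag{8}$$

**Lemma 2.** *Let $k\ge1$.*

*(a) For smooth $\psi$,*
$$\mathbb E\big[\psi(V_k)1_{\{|V_k|\le1/2\}}\big]=\psi(0)+\frac{A_1(\partial)\psi(0)}{k}+\frac{A_2(\partial)\psi(0)}{k^2}+O\big(k^{-3}\|\psi\|_{C^6[-1/2,1/2]}\big).$$

*(b) The function $r(k)=\mathbb E[e^{V_k/3}]-1$ satisfies $|r(k)|\le Ck^{-2}$ and $|r'(k)|\le Ck^{-3}$.*

*(c) The density $q_k$ is continuous, and $q_k'$ jumps by $k$ at zero. For $s\ne0$ and $0\le i,j\le2$,*
$$|\partial_k^i\partial_s^jq_k(s)|\le Ck^{(j+1)/2-i}g_{k/2}(s).$$

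*Proof.* The map $\eta=\operatorname{sgn}(s)\sqrt{2I(s)}$ is a smooth change of variable, with inverse
$$s=\eta-\frac{\eta^2}6+\frac{\eta^3}{36}-\frac{\eta^4}{270}+O(\eta^5).$$
The variable $\eta(V_k)$ has the symmetric density $\frac k2|\eta|e^{-k\eta^2/2}$. Its second, fourth and sixth moments are $2/k$, $8/k^2$ and $48/k^3$. The coefficients of $\eta^2$ and $\eta^4$ in $\psi(s(\eta))$ are $\frac12A_1(\partial)\psi(0)$ and $\frac18A_2(\partial)\psi(0)$. Taylor's formula gives (a), since the truncation changes each moment by $O(e^{-ck})$.

By (8) and the bound $e^s\le C(1+\eta^2)$, the even part of $e^{s(\eta)/3}-1$ is $O(\eta^4)$ on the whole line. Integrating it against the density of $\eta$, and against the $k$-derivative of that density, gives (b).

For (c), write $q_k=\frac k2|I'|g_k$, which shows the behavior at zero. Every higher derivative of $I$ equals $1+I'$, and $|I'|\le\sqrt{2I}+I$. The derivative in question is therefore at most $Ck^{(j+1)/2-i}(1+kI)^Cg_k$. ∎

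### B. Proof of Theorem 1

By Lemma 1, we need an increasing function with the mean-value property on $N+1$ superimposed lattices. By Lemma 2(b), the cube root nearly has this property. We correct it by a contraction argument. Throughout, $B$ exceeds a large absolute constant.

*1) The nodes.* We use the variable $z=\alpha x$ and write $\tilde Q_kG(z)=\mathbb E[G(ze^{V_k})]$. A *node* is a point
$$z=k/t,\qquad k\in B+\mathbb N_0,\quad t=\beta/\alpha\in[1,2],\quad \beta\in\{\alpha,\dots,\alpha+N\}.$$
For two nodes, $k\beta'-k'\beta\in\mathbb Z+\frac{\beta'-\beta}{2N}$. Since $|\beta'-\beta|\le N$, this number has modulus at least $\frac{|\beta'-\beta|}{2N}$. It follows that
$$|z-z'|\ge\frac{|t-t'|}{8N},\qquad |k-k'|\le2|z-z'|+z|t-t'|\le CNz\,|z-z'|. \tag{9}$$
In particular, each node has a unique label $k$.

The smallest node $z_1$ is at least $B/2$. Consecutive nodes are at most $1$ apart, and a unit interval contains at most $3(N+1)$ nodes. Let $\rho$ be the distance to the set consisting of the nodes and the integers. By Cauchy–Schwarz,
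$$\int_j^{j+1}\rho\ge\frac1{4(3N+4)},\qquad j\in\mathbb N. \tag{10}$$

*2) Averaging a function with zero local mean.* Put $j_0=\lfloor z_1\rfloor-1$. Let $\mathcal X$ be the Banach space of functions $G$ that vanish on $(0,j_0)$, have integral zero on each interval $[j,j+1]$, and satisfy
$$\|G\|=\sup_{j\ge j_0}\,j^{5/3}\int_j^{j+1}|G|<\infty.$$
The primitive $H(z)=\int_0^zG$ satisfies $|H(z)|\le C\|G\|z^{-5/3}$. Integration by parts gives
$$\tilde Q_kG(z)=-\int_0^\infty H(v)\,(q_k'-q_k)\big(\log(v/z)\big)\,\frac{dv}{v^2}.$$
For large $k$ we have $\int e^{-8s/3}g_{k/2}(s)\,ds\le Ck^{-1/2}$. Lemma 2(c) therefore bounds $\tilde Q_kG$, its $k$-derivative and its $z$-derivative by $C\|G\|$ times
$$z^{-8/3}k^{1/2},\qquad z^{-8/3}k^{-1/2},\qquad z^{-11/3}k,$$
respectively. The last bound includes the term $kH(z)/z^2$ produced by the jump of $q_k'$. On the convex region $z_1\le z\le k\le2z$, we obtain
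$$|\tilde Q_kG(z)|\le C\|G\|z^{-13/6},\qquad |\nabla_{k,z}\tilde Q_kG(z)|\le C\|G\|z^{-8/3}. \tag{11}$$

*3) The fixed point.* Given $G\in\mathcal X$, define
$$\Lambda(k,z)=r(k)z^{1/3}+\tilde Q_kG(z).$$
Let $\tilde G$ vanish on $(0,j_0]$, equal $\Lambda(k,z)$ at each node $z$ with label $k$, and be linear in between. On $[j,j+1]$ set
$$\mathcal TG=\tilde G-c_j\rho,\qquad c_j=\int_j^{j+1}\tilde G\Big/\int_j^{j+1}\rho.$$
Then $\mathcal TG$ is continuous and agrees with $\tilde G$ at the nodes. On each $[j,j+1]$ it has integral zero and satisfies $\int|\mathcal TG|\le2\int|\tilde G|$.

The map $\mathcal T$ is affine. By Lemma 2(b) and (11),
$$\|\mathcal T0\|\le C,\qquad \|\mathcal TG_1-\mathcal TG_2\|\le CB^{-1/2}\|G_1-G_2\|. \tag{12}$$
For large $C_0$, it has a fixed point $G$ with $\|G\|\le C$. The function $\Psi(z)=z^{1/3}+G(z)$ then satisfies, at every node,
$$\tilde Q_k\Psi(z)=z^{1/3}+\Lambda(k,z)=\Psi(z). \tag{13}$$

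*4) Positivity.* Lemma 2(b) and (11) give $|\Lambda|\le Cz^{-5/3}$ and $|\nabla\Lambda|\le Cz^{-8/3}$. By (9), the slope of $\tilde G$ between consecutive nodes is at most $CNz^{-5/3}$ in modulus. The same holds on $[j_0,z_1]$, which has length at least $1$. By (10), $|c_j|\le CNj^{-5/3}$. Hence $|G'(z)|\le CNz^{-5/3}$ almost everywhere.

Define $u(x)=3z^{2/3}G'(z)$ with $z=\alpha x$. Since $G$ vanishes below $j_0\ge B/4$, we have $|u|\le CN/B$. This gives the stated bound once $C_0$ is large.

For the prior in the theorem, we may take $F(\xi)$ to be a positive multiple of $\Psi(\alpha e^\xi)$. Lemma 1 and (13) give (4), and the case $n=y=0$ gives the prior median. The medians are unique because the density is positive. ∎

### C. Proof of Theorem 2

Statement 2 implies statement 1 by (2) and (3), with $a_n=1/(n+\alpha)$ and $b_n=(\theta-\frac13)a_n$. An atom at zero affects only $y=0$, where the median stays in $[0,a_n\mathsf m(\theta)]$.

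Now assume statement 1, and restrict $n$ to the infinite set on which (5) holds. Write $\beta=\beta_n=1/a_n$ and $B_n=b_n/a_n$. In this subsection, constants may depend on $\sup_y\varepsilon(y)$. Taking $y=0$ in (5) gives $B_n\ge-C$.

*1) The slopes.* Fix $n$ and let $M_y=\int x^ye^{-nx}dP_X$. Restricting the integrals to $x\ge m_n(y)$ and to $x\le m_n(y+j)$ gives
$$\tfrac12m_n(y)^jM_y\le M_{y+j}\le2m_n(y+j)^jM_y.$$
Put $c_y=M_y/y!$. For each fixed $j$, the ratio $c_{y+j}/c_y$ eventually lies in $[\beta^{-j}/3,\,3\beta^{-j}]$. Hence $c_y^{1/y}\to1/\beta$. Since $\sum_yc_yt^y=\mathbb E[e^{(t-n)X}]$ for $t\ge0$, we conclude that
$$\beta_n=n+\alpha,\qquad \alpha=\sup\{t:\mathbb E[e^{tX}]<\infty\}\in[0,\infty). \tag{14}$$

*2) A generating identity.* Let $\varsigma_{n,y}(x)$ be the sign of $x-m_n(y)$, with its value at $m_n(y)$ chosen in $[-1,1]$ so that
$$\int\varsigma_{n,y}(x)\,x^ye^{-nx}\,dP_X(x)=0.$$
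Fix $\tau>0$ and take $\beta\ge2\tau$. Multiply by $(\beta-\tau)^{y-1}/(y-1)!$ and sum over $y\ge1$. The sum converges absolutely by (14). With $d\omega=x^{1/2}e^{\alpha x}dP_X$ on $(0,\infty)$, the result is
$$\int R_n(x)e^{-\tau x}\,d\omega(x)=0,\qquad R_n(x)=\sqrt{\frac{\pi\beta x}2}\;\mathbb E[\varsigma_{n,Z+1}(x)], \tag{15}$$
where $Z$ is Poisson with mean $\lambda=(\beta-\tau)x$.

By (5), the expectation in (15) lies between the two numbers
$$2\,\mathbb P[Z\le\lambda+\tau x-B_n\pm C]-1. \tag{16}$$
The Berry–Esseen bound gives $|\mathbb P[Z\le\lambda+t]-\frac12|\le C(1+|t|)/\sqrt\lambda$ for all $t$ and all $\lambda>0$. Therefore
$$-C(1+|B_n|)\le R_n(x)\le C(1+\tau x). \tag{17}$$

For a positive integer $\ell$, $\mathbb P[Z<\ell]$ is the probability that a unit-rate gamma variable of shape $\ell$ exceeds $\lambda$. By (3) and Stirling's formula, as $\lambda\to\infty$ with $\ell-\lambda$ bounded,
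$$\sqrt{\pi\lambda/2}\,\big(2\,\mathbb P[Z<\ell]-1\big)=\ell-\tfrac13-\lambda+o(1). \tag{18}$$

If $B_n\to\infty$ along a subsequence, then (16) and (18) give $R_n(x)\to-\infty$ for every $x>0$. By the upper bound in (17) and Fatou's lemma, this contradicts (15). We may therefore pass to a subsequence with $B_n\to B\in\mathbb R$.

*3) The prior has a density.* Define
$$\ell_n(x)=\frac12\sum_{y\ge1}\big(1+\varsigma_{n,y}(x)\big),\qquad U_n(x)=\beta_nx-\ell_n(x)+\frac13.$$
The functions $U_n$ do not depend on $\tau$, and they are uniformly bounded by (5). Along a further subsequence, they converge weak-* in $L^\infty(\omega)$ to some $U$.

Fix $x>0$ and let $n$ be large. Since $\varepsilon(y)\to0$, the sequence $y\mapsto\varsigma_{n,y}(x)$ passes from $1$ to $-1$ once, with at most one intermediate value. Formula (18), interpolated linearly in $\ell$, gives $R_n(x)=\tau x-U_n(x)+o(1)$. By (15), (17) and dominated convergence,
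$$\int(\tau x-U(x))e^{-\tau x}\,d\omega(x)=0,\qquad\tau>0.$$
Divide by $\tau$. Uniqueness of Laplace transforms yields
$$x\,d\omega(x)=\Big(\int_{(0,x]}U\,d\omega\Big)dx. \tag{19}$$
In particular, $\omega$ is absolutely continuous.

*4) Identifying the density.* On a compact subset of $(0,\infty)$, condition (5) gives $\ell_n(x)=\lfloor\beta_nx-B_n\rfloor$ outside a set of Lebesgue measure $o(1)$. Outside that set,
$$U_n(x)=B_n+\tfrac13+\{\beta_nx-B_n\},$$
where the braces denote the fractional part. As $\beta_n\to\infty$, the fractional part converges weakly to $\frac12$ against integrable functions. Since $\omega$ is absolutely continuous, $U=B+\frac56$.

Now (19) says that $\Omega(x)=\omega((0,x])$ solves $x\Omega'=(B+\frac56)\Omega$. Hence $dP_X\propto x^{B-2/3}e^{-\alpha x}dx$ on $(0,\infty)$. Finiteness of $P_X$ forces $B>-\frac13$ and $\alpha>0$. ∎

### D. Proof of Theorem 3

The idea is that, when $N$ is large, medians for very different counts nearly coincide. This makes $Q_kF$ almost independent of $k$, which is incompatible with (8).

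Suppose the theorem fails. Then there is a sequence of priors satisfying (4) with $N/(W\log W)\to\infty$. All limits below are taken along this sequence. Put $K=\max(W,\sqrt N)$, so that
$$K\to\infty,\qquad N/(K\log K)\to\infty. \tag{20}$$

Let $v_0=N/(1000K)$. Translate $\mu$ and $F$ so that the coordinate is $\xi=\log(v_0x)$. For $k\in(B+\mathbb N)\cap[K,6K]$, a *$k$-node* is a point of $[-4,4]$ of the form $\log(kv_0/\beta)$ with $\beta\in\alpha+\mathbb Z$.

Every such $\beta$ lies in $[cN,N/2]$. Since $\alpha=o(N)$, it corresponds to a sample size between $1$ and $N$. Thus (6) holds at every $k$-node, and consecutive $k$-nodes are $O(1/N)$ apart.

Fix $k_0\in(B+\mathbb N)\cap[K,K+1)$ and put
$$\sigma=k_0^{-1/2},\qquad w(\xi)=\int g_{k_0}(s-\xi)\,d\mu(s).$$
The function $w$ is positive and finite on $[-4,4]$. We first show that $\mu$ is evenly spread at scale $\sigma$. The use of an antiderivative of the kernel for such a bound comes from [4].

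**Lemma 3.** *After multiplying $\mu$ by a positive constant, $w\le C\sigma$ on $[-2,2]$. Moreover, $\mu([-2,2])\le C$ and $\mu([-\frac12,\frac12])\ge c$.*

*Proof.* In this proof, write $k=k_0$ and $g=g_k$.

Let $\xi$ be a $k$-node. Each closed half-line starting at $\xi$ carries at least half of $w(\xi)$. The ratio $g(s-\xi')/g(s-\xi)$ is monotone in $s$, so
$$w(\xi')\ge\tfrac12g(\xi-\xi')\,w(\xi).$$
If instead $\xi$ lies between consecutive nodes $\xi_1,\xi_2$, unimodality of $g$ gives $w(\xi)\le2w(\xi_1)+2w(\xi_2)$. Hence $w(\xi)\asymp w(\xi')$ whenever $\xi,\xi'\in[-3,3]$ and $|\xi-\xi'|\le2\sigma$.

The identity $I(s\pm\sigma)-I(s)=I'(s)(e^{\pm\sigma}-1)+I(\pm\sigma)$ shows that
$$g(s-\sigma)+g(s+\sigma)\ge c\,e^{|I'(s)|/(2\sigma)}g(s).$$
Therefore, for $|\xi|\le\frac52$,
$$\int e^{|I'(s-\xi)|/(2\sigma)}g(s-\xi)\,d\mu(s)\le Cw(\xi).$$
This has two consequences, the second by Markov's inequality with a large absolute constant $A$:
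$$(Q_kF)'(\xi)=\int q_k(s-\xi)\,d\mu(s)\le\frac{Cw(\xi)}\sigma,\qquad \mu([\xi-A\sigma,\xi+A\sigma])\ge\frac{w(\xi)}2. \tag{21}$$

For $\xi\in[\xi_1,\xi_2)$, monotonicity and (6) place both $F(\xi)$ and $Q_kF(\xi)$ between $Q_kF(\xi_1)$ and $Q_kF(\xi_2)$. Since $N\ge k$, we obtain
$$|Q_kF-F|\le\frac{Cw}{\sigma N}\le C\sigma w\quad\text{on }[-2,2]. \tag{22}$$

By (3), there is $\theta\in(0,1)$ with $\mathsf m(k+\theta)=k$. Equivalently, $\int\operatorname{sgn}(t)g(t)e^{\theta t}dt=0$. Define
$$\gamma(s)=e^{-\theta s}\int_s^\infty\operatorname{sgn}(t)g(t)e^{\theta t}dt,\qquad J(\xi)=\int\gamma(s-\xi)\,d\mu(s).$$
For $s<0$ we have $\gamma(s)=e^{-\theta s}\int_{-\infty}^sg(t)e^{\theta t}dt$. So $\gamma$ is positive, and $\gamma\ge c\sigma$ on $[-A\sigma,A\sigma]$. Also $\gamma\le C\sigma g$, because $g(s+t)\le g(s)g(t)$ when $st\ge0$. By (21), $J\asymp\sigma w$.

Differentiating and using (7) gives $J'=\theta J+2(Q_kF-F)$ almost everywhere. By (22), $|J'|\le CJ$, and so $w\asymp w(0)$ on $[-2,2]$. Normalize $w(0)=\sigma$. The bounds on $\mu$ follow by summing over intervals of length comparable to $\sigma$, using (21) for the lower bound. ∎

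For real $k\in[3K,6K]$ we have $g_{k/2}\le g_{k_0}$. Lemmas 2(c) and 3 therefore give
$$0\le(Q_kF)'\le C\ \text{ on }[-2,2],\qquad \operatorname{Var}_{[-2,2]}(Q_kF)''\le CK, \tag{23}$$
where $\operatorname{Var}$ denotes total variation. Indeed, the third distributional derivative of $Q_kF$ is $k\mu$ plus a function bounded by $CK$.

*1) Nearly coincident nodes.* Let $d=\lceil3\log K\rceil$, and let $D$ be a power of two with $K/(2d)<D\le K/d$. Consider the grid
$$\Gamma=\{\xi\in[-\tfrac32,\tfrac32]:\ v_0e^{-\xi}=p/D\text{ for an odd integer }p\}.$$
Its spacings are comparable to $h=K/(DN)$. Put $\delta=1/(DN)$. By (20),
$$h=o(K^{-1}),\qquad\delta=o(K^{-2}).$$

Fix $\xi\in\Gamma$. Since $p$ is odd, as $k=y+B$ runs through the residue classes of $y$ modulo $D$, the number $kp/D-\alpha$ runs through a full coset of $D^{-1}\mathbb Z$ modulo $1$.

For one residue class, there is thus always a $\beta\in\alpha+\mathbb Z$ with $kp/D-\beta\in(0,1/D]$. Each $k\in[3K,6K]$ in that class has a node in $(\xi,\xi+C\delta]$. By (6) and (23),
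$$Q_kF(\xi)-F(\xi)\ge-C\delta. \tag{24}$$
For another class, $kp/D-\beta\in(-1/D,0]$. The nodes then lie in $[\xi-C\delta,\xi]$, and
$$Q_kF(\xi)-F(\xi)\le C\delta. \tag{25}$$

*2) Removing the dependence on the class.* For $a\in\{3,4,5\}$, let $\chi_a$ be the density of $aK$ plus a sum of $d$ independent uniform variables on $[0,K/d]$. It is supported in $[3K,6K]$, and its Laplace transform at $\zeta$ is
$$e^{-aK\zeta}\Big(\frac{1-e^{-\zeta K/d}}{\zeta K/d}\Big)^d.$$
For $\tau\ge0$ and any real $\kappa$, Poisson summation gives
$$\Big|D\!\sum_{k\in\kappa+D\mathbb Z}\!\chi_a(k)e^{-k\tau}-\int\chi_a(k)e^{-k\tau}dk\Big|\le e^{-aK\tau}\sum_{l\ne0}\Big(\frac{dD}{\pi|l|K}\Big)^d\le CK^{-3}e^{-k_0\tau}. \tag{26}$$

Put $\Phi_a=\int\chi_a(k)\,Q_kF\,dk$. Sum (24) and (25) over their respective classes with the nonnegative weights $D\chi_a(k)$, whose total is bounded by (26) with $\tau=0$. Then apply (26) with $\tau=I(s-\xi)$ inside (7). This gives
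$$|\Phi_a-F|\le C\delta+CK^{-3}=o(K^{-2})\quad\text{uniformly on }\Gamma.$$

Let $\Delta=\Phi_a-\Phi_3$. On an interval $E$ spanned by three consecutive grid points, quadratic interpolation gives
$$\sup_E|\Delta|\le C\max_\Gamma|\Delta|+Ch^2\operatorname{Var}_E\Delta''.$$
Integrating over these intervals and using (23),
$$\int_{-1}^1|\Phi_a-\Phi_3|\le o(K^{-2})+Ch^3K=o(K^{-2}). \tag{27}$$

*3) The contradiction.* Normalize $F(0)=0$. Fix $\varphi\in C_c^\infty(-1,1)$ and set
$$\psi(s)=\int\varphi(\xi)F(\xi+s)\,d\xi.$$
By Lemma 3, $\|\psi\|_{C^6[-1/2,1/2]}$ stays bounded along the sequence. For $|\xi|\le1$ and $k\in[3K,6K]$, the tail formulas for $V_k$ give
$$\mathbb E\big[|F(\xi+V_k)-F(\xi)|\,1_{\{|V_k|>1/2\}}\big]\le e^{-cK}w(\xi).$$
Lemma 2(a) therefore yields
$$\int\varphi\,\Phi_a=\psi(0)+t_{a,1}\frac{A_1(\partial)\psi(0)}K+t_{a,2}\frac{A_2(\partial)\psi(0)}{K^2}+O_\varphi(K^{-3}),$$
where $t_{a,i}=\int\chi_a(k)(K/k)^i\,dk\to(a+\frac12)^{-i}$.

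By (27), the three left-hand sides agree up to $o(K^{-2})$. The matrix with rows $(1,t_{a,1},t_{a,2})$ tends to an invertible Vandermonde matrix. It follows that $A_1(\partial)\psi(0)\to0$ and $A_2(\partial)\psi(0)\to0$.

By Helly's theorem and Lemma 3, a subsequence of the functions $F$ converges boundedly on $(-1,1)$ to a nondecreasing function $F_\infty$ with $F_\infty(\frac34)>F_\infty(-\frac34)$. We have shown that, as distributions,
$$A_1(\partial)F_\infty=A_2(\partial)F_\infty=0.$$
The first equation gives $F_\infty=c_0+c_1e^{\xi/3}$. By (8), the second gives $c_1=0$. This contradicts the fact that $F_\infty$ is nonconstant. ∎

## IV. Examples

**The lattice priors of [1].** These priors lose linearity at the second observation. With the smallest-median convention of [1], every conditional median lies in $b+a\mathbb N_0$. An affine median must then have a slope that is an integer multiple of $a$. By (14), however, the slope for $n=2$ would have to be $a/(1+a)$.

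**A prescribed prior guess.** Fix $x_0>0$. In Theorem 1, take an integer $\alpha\ge\max(1,C_0/x_0)N$ and put $L=\lceil\alpha x_0\rceil$. The prior median $B/\alpha$ is within $2/\alpha$ of $x_0$, and for $1\le n\le N$,
$$\mathsf{med}(X|S_n)=\frac{\alpha}{n+\alpha}\,\mathsf{med}(X)+\frac n{n+\alpha}\cdot\frac{S_n}n.$$
So a prior worth $\alpha$ observations can follow this rule for a number of observations proportional to $\alpha$. By Theorem 3, no prior with median near $x_0$ can follow it for more than $O_{x_0}(\alpha\log\alpha)$ observations as $\alpha\to\infty$.

**Approximating the priors of Theorem 1.** Start from $G=0$ and iterate $\mathcal T$. By (12), each step multiplies the error in the norm of $\mathcal X$ by at most $CB^{-1/2}$.

## V. Conclusion

Under Poisson noise, one prior can make the optimal $L^1$ estimator exactly affine for any finite set of sample sizes, but only a point mass can do so for an infinite set. Hence no nontrivial family of linearity-inducing priors is closed under conditioning. Up to an atom at zero, gamma priors are the only ones that remain approximately linear, in the sense of (5), for infinitely many sample sizes.

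Two quantitative questions remain open: whether the logarithm in Theorem 3 can be removed, and whether the same bound holds when $B$ in (4) may depend on $n$.

## References

[1] L. P. Barnes, A. Dytso, and H. V. Poor, "Linearity-inducing priors for Poisson parameter estimation under $L^1$ loss," arXiv:2505.21102, 2025.

[2] P. Diaconis and D. Ylvisaker, "Conjugate priors for exponential families," *Ann. Statist.*, vol. 7, no. 2, pp. 269–281, 1979.

[3] A. Dytso and H. V. Poor, "Estimation in Poisson noise: Properties of the conditional mean estimator," *IEEE Trans. Inf. Theory*, vol. 66, no. 7, pp. 4304–4323, 2020.

[4] L. P. Barnes, A. Dytso, J. Liu, and H. V. Poor, "$L^1$ estimation: On the optimality of linear estimators," *IEEE Trans. Inf. Theory*, vol. 70, no. 11, pp. 8026–8039, 2024.

[5] L. P. Barnes and A. Dytso, "Functional uniqueness and stability of Gaussian priors in optimal $L^1$ estimation," arXiv:2511.16864, 2025.

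[6] J. Chen and H. Rubin, "Bounds for the difference between median and mean of gamma and Poisson distributions," *Statist. Probab. Lett.*, vol. 4, no. 6, pp. 281–283, 1986.

[7] K. P. Choi, "On the medians of gamma distributions and an equation of Ramanujan," *Proc. Amer. Math. Soc.*, vol. 121, pp. 245–251, 1994.

[8] C. Berg and H. L. Pedersen, "Convexity of the median in the gamma distribution," *Ark. Mat.*, vol. 46, no. 1, pp. 1–6, 2008.

[9] N. M. Temme, "The asymptotic expansion of the incomplete gamma functions," *SIAM J. Math. Anal.*, vol. 10, pp. 757–766, 1979.

[10] E. B. Wilson and M. M. Hilferty, "The distribution of chi-square," *Proc. Natl. Acad. Sci. USA*, vol. 17, pp. 684–688, 1931.
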